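# How Far Can Nonlinear Rules Improve Information from Manipulable Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frankel and Kartik (2022) find the most accurate linear rule for allocating on data that agents manipulate at quadratic cost. I determine how much more accurate an arbitrary rule can be. Types are either independent and normal, or bounded and possibly dependent with a positive continuous conditional density. Let $\mu\ge0$ and $k$ be the normalized mean and standard deviation of gaming ability. The least attainable loss is found up to constant factors for all $(\mu,k)$, and with its exact constant as that loss tends to zero. Linear rules approach the first best only if $k\to0$. Arbitrary rules do so if and only if $k^2/(1+\mu)\to0$. For bounded types with $\mu$ bounded away from zero, the asymptotically optimal loss is attained without commitment.

*JEL Classification:* C72; D82

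*Keywords:* Gaming; Muddled Information; Nonlinear Rules; Commitment

## 1. Introduction

A college that admits on a test score must decide how much each extra point is worth. A platform that ranks sellers by their reviews faces the same choice. Both know that the data reflect skill at gaming as well as quality, and neither is obliged to give every point the same weight. How accurate can their decisions be?

Frankel and Kartik (2022), henceforth FK, answer this question for linear rules. Their agent has a *natural action*, which the designer wants to match, and a *gaming ability*, which she does not care about. A steeper rule lets more gaming ability into the data. The best linear rule is therefore flatter than any positively sloped linear *fixed point*, a rule that is ex-post optimal given the data it generates. Its accuracy depends on the dispersion $k$ of gaming ability but not on the mean $\mu$. FK leave nonlinear rules open.

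This paper gives a lower bound on the loss of every rule, and rules that meet it. I study two families of types: independent normal types, and bounded types with a positive continuous conditional density. There are three findings.

First, the statistic that governs accuracy changes from $k^2$ to
$$\lambda=\frac{k^2}{1+\mu}.$$
The loss can be made small exactly when $\lambda$ is small. With uncorrelated types and $1\ll k\ll\sqrt\mu$, the best linear rule explains almost none of the variance in natural actions, while a convex rule explains almost all of it. Once $k$ is at least of order $\sqrt{1+\mu}$, no rule comes close to the first best, even if it is discontinuous or nonmonotone.

Second, as $\lambda\to0$ the optimal loss has an explicit leading term. It is the loss from treating the population as if gaming ability were known, and using the least-cost separating schedule of one-dimensional signaling theory. For normal types the schedule is started far in the lower tail.

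Third, with bounded types and $\mu$ bounded away from zero, this gain requires no commitment. There are exact fixed points whose loss has the same leading term. A designer who uses her data ex-post optimally can thus outperform FK's committed designer by an arbitrarily large factor.

The logic is as follows. Under a linear rule, agents with the same gaming ability manipulate by the same amount, so their actions are no further apart than their natural actions. To flatten the rule, the designer must compress allocations. Under a convex rule, better agents manipulate more. Their actions spread out, and a very flat rule can then deliver the full range of allocations. But extra manipulation has to be paid for with higher allocations, which limits the spread. The lower bound quantifies that limit.

**Related Literature.** The two-dimensional type follows Fischer and Verrecchia (2000), Bénabou and Tirole (2006), and Frankel and Kartik (2019). The last of these discusses how wider access to manipulation can help by evening out gaming abilities. Here a higher mean helps with the variance held fixed. FK is the closest paper, and Ball (2025) studies linear rules with many features. I know of no earlier bound on the optimal loss over all rules in FK's model that is matched by a construction.

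Perez-Richet and Skreta (2024) and Li and Qiu (2026) study allocation under costly falsification without imposing linearity. Their objectives are different, and their explicit solutions concern one-dimensional types. *Capping Untrusted Evidence* (2027) obtains a nonlinear optimum when some agents manipulate for free and the designer has a second, trusted signal.

Several ingredients are borrowed. The least-cost separating schedule is due to Riley (1979); see Kartik, Ottaviani, and Squintani (2007) for lying costs. Convexity of indirect utility is a standard tool of multidimensional screening (Rochet, 1987). Guttman, Kadan, and Kandel (2006) construct partially pooling equilibria when gaming ability is known. What is new is the proof that no rule improves on the separating schedule at leading order when gaming ability is private, and the construction of fixed points that match it.

## 2. Model

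### 2.1. The Environment

The designer chooses a Borel rule $Y:\mathbb R\to\mathbb R$. An agent of type $(\eta,\gamma)$ then chooses $x\in\mathbb R$ to maximize
$$\gamma Y(x)-\tfrac12(x-\eta)^2$$
and receives $y=Y(x)$. This is one of FK's microfoundations, with their parameter $m$ absorbed into $\gamma$. When $\gamma>0$ it is equivalent to a manipulation cost of $(x-\eta)^2/(2\gamma)$.

Choose units so that $\eta$ has mean zero and variance one, and write
$$\gamma=\mu+k\zeta,\qquad \mu\ge0,\quad k>0,$$
where $\zeta$ has mean zero and variance one. In FK's notation, $k=m\sigma_\gamma/\sigma_\eta$ and $\mu=m\mu_\gamma/\sigma_\eta$. The law of $(\eta,\zeta)$ is held fixed while $(\mu,k)$ varies. Let $G$ be the law of $\zeta$, and let $\rho$ be its correlation with $\eta$.

### 2.2. Distributional Assumptions

One of the following is assumed throughout.

**(B) Bounded types.** $G$ has compact support. Given $\zeta$, the natural action has a density $f(\eta\mid\zeta)$ on $[\underline\eta,\bar\eta]$. This density is positive and jointly continuous on $[\underline\eta,\bar\eta]\times\operatorname{supp}G$.

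**(N) Normal types.** $\eta$ and $\zeta$ are independent standard normals.

Assumption (B) allows discrete gaming abilities and correlation of either sign. In both cases, let $f(\eta)$ be the marginal density, and put
$$g(\eta)=\mathbb E[\zeta\mid\eta],\qquad v(\eta)=\operatorname{Var}(\zeta\mid\eta).$$
Both functions are continuous, and $v>0$.

### 2.3. The Designer's Problem

A rule is *admissible* if almost every type has a best response. For fixed $\gamma$, every selection of best responses is nondecreasing in $\eta$, so best responses are almost surely unique. The designer's loss and its infimum over admissible rules are
$$L(Y)=\mathbb E[(y-\eta)^2],\qquad L^*=\inf_Y L(Y).$$
The best constant rule has loss one. Randomizing the allocation given $x$ does not help: replacing a lottery by its mean preserves incentives and lowers the loss.

An admissible rule is a *fixed point* if $Y(x)=\mathbb E[\eta\mid x]$ almost surely under the behavior it induces.

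### 2.4. Preliminaries

**Linear rules.** A rule with slope $\beta$ induces $x=\eta+\beta\gamma$. FK's optimal loss is therefore
$$L^{\rm lin}(k)=\min_\beta\big\{(1-\beta-\rho k\beta^2)^2+(1-\rho^2)k^2\beta^4\big\}.\tag{1}$$

**The separating rule.** Let $P:[0,\infty)\to[0,1)$ be the inverse of $p\mapsto -p-\ln(1-p)$, and set $P(t/0)=1$ for $t>0$. The function $P$ is increasing and concave, $PP'=1-P$, and $P(t)\sim\sqrt{2t}$ as $t\to0$. Also $c_0\min\{1,t\}\le P(t)^2\le\min\{1,2t\}$ for some $c_0>0$. Consequently, for $t,\alpha>0$,
$$c_0\min\{1,t\}\le(1+\mu)P(t/\mu)^2\le1+2t,\tag{2}$$
$$\min\{1,\alpha\}P(t)\le P(\alpha t)\le\max\{1,\alpha\}P(t).\tag{3}$$

For $\mu>0$ and a floor $b$, define the convex, nondecreasing rule
$$Y_b(x)=\begin{cases}b,&x\le b,\\ x-\mu+\mu\exp\big(-(x-b)/\mu\big),&x>b.\end{cases}$$

**Lemma 1.** *Under $Y_b$ every type has a best response. Either $x=\eta\le b$ and $y=b$, or $x>b$ and*
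$$y-\eta=(\gamma-\mu)\,P\Big(\frac{y-b}{\mu}\Big).$$

*Proof.* The rule is continuously differentiable and Lipschitz. So a best response exists and satisfies $x-\eta=\gamma p$, where $p=Y_b'(x)$. If $x\le b$, then $p=0$. If $x>b$, direct calculation gives $x-y=\mu p$ and $y-b=\mu[-p-\ln(1-p)]$. ∎

Above the floor, an agent of average gaming ability thus receives exactly her natural action. Anyone else's error is her excess gaming ability times the slope of the rule. When $\mu$ is large, that slope is of order $\mu^{-1/2}$.

## 3. Analysis

### 3.1. Main Result

Recall that $\lambda=k^2/(1+\mu)$. For $\lambda<1$, put $h=\sqrt{2\ln(1/\lambda)}$ and
$$\Lambda=\begin{cases}k^2\,\mathbb E\Big[v(\eta)\,P\Big(\dfrac{\eta-\underline\eta}{\mu}\Big)^2\Big]&\text{under (B)},\\[10pt] k^2\,P(h/\mu)^2&\text{under (N)}.\end{cases}$$
Write $A\asymp A'$ if $A/A'$ lies between two positive constants that depend only on the law of $(\eta,\zeta)$.

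**Proposition 1.** *Assume (B) or (N).*

1. *Along every sequence of parameters with $\lambda\to0$, we have $L^*/\Lambda\to1$.*
2. *For all $\mu\ge0$ and $k>0$,*
$$L^*\asymp\begin{cases}\min\{1,\lambda\}&\text{under (B)},\\ \min\big\{1,\;k^2,\;\lambda\sqrt{\ln(2+1/\lambda)}\big\}&\text{under (N)}.\end{cases}$$
*In particular, $L^*\to0$ if and only if $\lambda\to0$.*

Part 1 thus covers every way in which the optimal loss can vanish. These include weak manipulation, nearly homogeneous gaming ability, and high average gaming ability.

As an illustration, let $\eta$ be uniform on $[-\sqrt3,\sqrt3]$, let $\zeta=\pm1$ independently, and take $k=10$ and $\mu=10^4$. The linear fixed point has loss $0.80$, and commitment to the best linear rule lowers it to about $0.77$. For $Y_b$ with $b=-\sqrt3$, Lemma 1 gives $(y-\eta)^2\le0.02\,(y+\sqrt3)$. Taking expectations, $L\le0.02(\sqrt3+\sqrt L)$, so $L<0.04$.

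The lower bound has two steps, which are easiest to see when behavior is smooth and $\gamma>0$. The pair $(x,y)$ is the gradient of a convex function of $(\eta,\gamma)$, so
$$\frac{\partial y}{\partial\gamma}\ \ge\ \frac{(\partial y/\partial\eta)^2}{\partial x/\partial\eta}.\tag{4}$$
An accurate rule has $\partial y/\partial\eta\approx1$. It can then be insensitive to gaming ability only if actions are widely spread.

Next, at a fixed $\gamma$, accuracy forces the manipulation $d=x-\eta$ to satisfy $d\cdot\partial x/\partial\eta\approx\gamma$. The spread is therefore largest when manipulation is smallest. The smallest nonnegative solution starts from zero at the lowest type that is treated accurately, and this is the separating schedule. Under (N), the designer can afford to give up on types below about $-h$, which explains the logarithm.

An arbitrary rule need not induce smooth behavior, and small mean squared error says nothing directly about derivatives. Lemmas A.1 and A.2 give versions of both steps that need no regularity.

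### 3.2. Fixed Points

**Proposition 2.** *Assume (B). Along any sequence with $\lambda\to0$ and $\mu$ bounded away from zero, there are eventually fixed points $Y$ with $L(Y)/L^*\to1$. They are nondecreasing step functions with values in $[\underline\eta,\bar\eta]$. The slope between any two consecutive actions in use is $O(\mu^{-1/2})$.*

Every allocation of such a rule is a possible posterior mean. The rule is therefore a perfect Bayesian equilibrium of the game in which the agent moves first. No refinement of off-path beliefs is claimed.

FK's optimal linear rule is flatter and more accurate than every positively sloped linear fixed point. Proposition 2 shows that both comparisons can reverse against a nonlinear fixed point: hold $k$ fixed and let $\mu$ grow. Flatness still protects the data, but it no longer requires underutilizing them.

### 3.3. Comparative Statics

**Proposition 3.** *Assume (B) or (N), and let $\lambda\to0$.*

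1. *Under (B), if $\mu\to\infty$, then $L^*\sim(2k^2/\mu)\,\mathbb E[v(\eta)(\eta-\underline\eta)]$. Under (N), if $k$ is fixed, then $L^*\sim2k^2\sqrt{2\ln\mu}/\mu$.*
2. *Under (B), $L^{\rm lin}/L^*\to1$ if and only if $\mu\to0$ and $g$ is affine. Under (N), $L^{\rm lin}/L^*\to1$ if and only if $\mu/h\to0$.*
3. *If $\rho=0$ and $k\to\infty$, then $L^{\rm lin}\to1$ while $L^*\to0$.*

By part 1, adding a large enough constant to everyone's gaming ability makes the loss arbitrarily small. The same change has no effect on $L^{\rm lin}$. Part 2 identifies when the restriction to linear rules is harmless at leading order. Part 3 shows that it can cost the entire value of the data.

## 4. Discussion

### 4.1. An Exact Bound

For normal types, inequality (4) has an exact counterpart at all parameter values.

**Proposition 4.** *Assume (N). For any admissible rule with finite loss, $S=\operatorname{Cov}(x,\eta)$ is finite and positive, and*
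$$L(Y)\ge L^{\rm lin}(k/S).$$

Linear rules have $S=1$, and $L^{\rm lin}$ is increasing. A rule can therefore beat FK's optimum only if it makes manipulation $x-\eta$ positively correlated with the natural action.

### 4.2. Limitations

The exact constant in Proposition 1 is asymptotic. I do not identify an optimal rule at fixed parameters, where commitment may well have value. Dependence between the two dimensions is covered only under (B), and so is the result on fixed points. Finally, the lower bound concerns rules that map an action to a possibly random allocation. It does not cover mechanisms that take a report and then request a random action.

## 5. Conclusion

For the distributions studied here, nonlinear rules move the threshold for near-perfect allocation from $k\ll1$ to $k\ll\sqrt{1+\mu}$, and no rule moves it further. The gain comes from letting manipulation spread agents out. When agents are good at gaming on average, the shape of the rule can matter far more than the power to commit to it. The exact value of commitment when $\lambda$ is not small remains open.

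## Appendix: Proofs

Sequence indices are suppressed, and $o(1)$ refers to the sequence under consideration.

### A.1. Two Lemmas

Fix an admissible rule and define the convex function
$$U(\eta,\gamma)=\sup_x\{\eta x+\gamma Y(x)-x^2/2\}.$$
If type $(\eta,\gamma)$ chooses $x$ and receives $y$, then for every $(\eta',\gamma')$,
$$U(\eta',\gamma')\ge U(\eta,\gamma)+(\eta'-\eta)x+(\gamma'-\gamma)y.\tag{A.1}$$

A *slice* is a value of $\gamma$ at which almost every $\eta$ in the support has a best response. Almost every $\zeta$ gives a slice. On a slice, regard $x$, $y$, the manipulation $d=x-\eta$, and the error $e=y-\eta$ as functions of those $\eta$.

The function $x$ is nondecreasing. In the interior of the support, $U(\cdot,\gamma)$ is locally Lipschitz with derivative $x$ almost everywhere. Hence $w=\gamma\eta+\eta^2/2-U$ is locally Lipschitz, and
$$w=\tfrac12d^2-\gamma e,\qquad w'=\gamma-d\ \text{ a.e.}\tag{A.2}$$

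Fix an interval $J=[a,a+\ell]$ in the interior of the support. The *spread* of a slice is $D=\sup_Jx-\inf_Jx$.

**Lemma A.1.** *Consider a sequence of rules and slices with $\int_b^{\bar b}e^2\,d\eta\to0$. Here $\bar b>a+\ell$ is fixed, and $b$ may vary, with $a-b$ positive and bounded away from zero.*

1. *If $\gamma\to0$, then $D\le\ell+o(1)$.*
2. *If $\gamma$ is positive and bounded away from zero, then $D\le(1+o(1))\,\ell/P\big((a-b)/\gamma\big)$.*

*Proof.* Changing the signs of $\eta,\gamma,x,y$ preserves the agent's payoff, and $\gamma=0$ gives $x=\eta$. So in part 1 too we may assume $\gamma>0$.

Choose $\varepsilon\to0$ with $\int_b^{\bar b}e^2<\varepsilon^3$. Call $\eta$ *accurate* if $|e(\eta)|\le\varepsilon$. Every subinterval of $[b,\bar b]$ of length $\varepsilon$ contains an accurate point.

*Step 1: $d\ge-5\varepsilon$ on $[b+5\varepsilon,\bar b]$.* Given $\eta$, choose accurate points $\eta'\in[\eta-5\varepsilon,\eta-4\varepsilon]$ and $\eta''\in[\eta-\varepsilon,\eta]$. Then $y(\eta'')>y(\eta')$. If $x(\eta'')\le\eta'$, then $x(\eta')\le x(\eta'')\le\eta'$, and type $\eta'$ would strictly prefer $x(\eta'')$. Hence $x(\eta)\ge x(\eta'')>\eta-5\varepsilon$.

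*Step 2: part 1.* Choose accurate points $\eta_1\in[a-\varepsilon,a]$ and $\eta_2\in[a+\ell,a+\ell+\varepsilon]$, and write $d_i=d(\eta_i)$. Monotonicity of $x$ and (A.2) give
$$D\le\eta_2-\eta_1+d_2-d_1,\qquad \tfrac12(d_2^2-d_1^2)\le2\gamma\varepsilon+\int_{\eta_1}^{\eta_2}(\gamma-d).\tag{A.3}$$
If $\gamma\to0$, Step 1 gives $d_2^2\le d_1^2+o(1)$. So $d_2\le|d_1|+o(1)\le d_1+o(1)$, which proves part 1.

*Step 3: a lower bound on manipulation.* Now let $\gamma$ be bounded away from zero, so that eventually $5\varepsilon\le\gamma$. By Step 1, $w'\le2\gamma$ on $[b+5\varepsilon,\bar b]$. Put $W=w+3\gamma\varepsilon$.

For $\eta\in[b+5\varepsilon,\bar b-2\varepsilon]$, choose an accurate $\eta'\in[\eta,\eta+\varepsilon]$. Then
$$\tfrac12d(\eta')^2\le w(\eta')+\gamma\varepsilon\le W(\eta),\qquad d(\eta)\le d(\eta')+\varepsilon.$$
On this interval, therefore, $W\ge0$ and
$$W'\ge\gamma-\varepsilon-\sqrt{2W}\quad\text{a.e.}$$

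Let $r(t)=\gamma P(t/\gamma)$, so that $rr'=\gamma-r>0$. Put $\kappa=1-\varepsilon/\gamma$ and $\underline W(\eta)=\tfrac12\kappa^2r(\eta-b-5\varepsilon)^2$. Then $\underline W(b+5\varepsilon)=0$ and
$$\underline W'=\kappa^2(\gamma-r)\le\kappa(\gamma-r)=\gamma-\varepsilon-\sqrt{2\underline W}.$$
The difference $\underline W-W$ starts nonpositive, and its derivative is nonpositive almost everywhere that the difference is positive. Hence $W\ge\underline W$.

Let $R=r(a-b)$. The lower bound on $P$ shows that $R^2/\gamma$, and hence $R$, is bounded away from zero. At an accurate $\eta\in[a-2\varepsilon,\bar b-2\varepsilon]$, (A.2) and (3) give
$$\tfrac12d^2\ge W-4\gamma\varepsilon\ge\tfrac12\kappa^2r(a-b-7\varepsilon)^2-4\gamma\varepsilon=(1-o(1))\tfrac12R^2.$$
Step 1 rules out the negative root. Every point of $[\eta_1,\eta_2]$ has an accurate point within $\varepsilon$ to its left, and $x$ is nondecreasing. So $d\ge R'$ on $[\eta_1,\eta_2]$, for some $R'=(1-o(1))R\le\gamma$.

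*Step 4: part 2.* Since $(d_1+d_2)/2\ge R'$, the second inequality in (A.3) gives
$$d_2-d_1\le\frac{2\gamma\varepsilon+(\gamma-R')(\eta_2-\eta_1)}{R'}.$$
The first then gives $D\le\gamma(\ell+4\varepsilon)/R'$, as required. ∎

**Lemma A.2.** *Let $\gamma_-<\gamma_+$ be slices of one rule, with errors $e_\pm$ and spreads $D_\pm$, and put $\Delta=\gamma_+-\gamma_-$. Let $\delta>0$, and let $\chi:\mathbb R\to[0,1]$ be $K$-Lipschitz and supported in $[a+\delta,a+\ell-\delta]$. Then*
$$\int\chi\,(e_+-e_-)\ \ge\ 2\delta\int\chi-\frac{\delta^2(D_-+D_+)}{2\Delta}-2\delta K\int_J(|e_-|+|e_+|).$$

*Proof.* Define
$$\tilde e(\eta)=\frac{U(\eta,\gamma_+)-U(\eta,\gamma_-)}{\Delta}-\eta.$$
By (A.1), $e_-\le\tilde e\le e_+$.

Apply (A.1) from $(\eta,\gamma_-)$ to $(\eta-\delta,\gamma_+)$, and from $(\eta,\gamma_+)$ to $(\eta+\delta,\gamma_-)$. Since $U(\cdot,\gamma_\pm)$ has derivative $x_\pm$, the results can be written as
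$$\tilde e(\eta-\delta)-e_-(\eta)\ge\delta-\frac1\Delta\int_0^\delta[x_-(\eta)-x_-(\eta-t)]\,dt,$$
$$e_+(\eta)-\tilde e(\eta+\delta)\ge\delta-\frac1\Delta\int_0^\delta[x_+(\eta+t)-x_+(\eta)]\,dt.$$
Add these and integrate against $\chi$. For each $t$, the two brackets are nonnegative, and their integrals over the support of $\chi$ are at most $tD_-$ and $tD_+$. The terms in $\tilde e$ contribute $\int[\chi(\eta+\delta)-\chi(\eta-\delta)]\tilde e(\eta)\,d\eta$. This is at most $2\delta K\int_J(|e_-|+|e_+|)$ in absolute value. ∎

### A.2. Proof of Proposition 1

For part 1 it suffices to treat sequences with $\lambda\to0$ and $\mu\to\mu_\infty\in[0,\infty]$. If $\mu_\infty=0$, then $k\to0$. If $\mu_\infty>0$, then $k/\mu\to0$. The bounds on $P$ give, for small $\lambda$,
$$\Lambda\asymp\lambda\ \text{ under (B)},\qquad \Lambda\asymp\lambda\min\{1+\mu,h\}\ \text{ under (N)}.\tag{A.4}$$

*Step 1: $\limsup L^*/\Lambda\le1$.*

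Assume (N). If $\mu=0$, the rule $Y(x)=x$ has loss $k^2=\Lambda$. Otherwise use $Y_{-h}$. With $\varphi$ the standard normal density, the event $x\le-h$ contributes at most
$$\mathbb E[(-h-\eta)_+^2]\le2\varphi(h)/h^3=o(\lambda).$$
On the event $x>-h$, Lemma 1 and (2) give $e^2\le\lambda\zeta^2(1+2h+2|\eta|+2|e|)$. Hence
$$e^2\le2\lambda\zeta^2(1+2h+2|\eta|)+4\lambda^2\zeta^4.$$
Since $\lambda h\to0$, on this event $|y|\le Q$ for a fixed polynomial $Q$ in $|\eta|$ and $|\zeta|$. Lemma 1 and (3) now give $e^2\le\Lambda\zeta^2(1+Q/h)^2$. The right side has expectation $(1+o(1))\Lambda$.

Assume (B) and $\mu_\infty=0$. Use $Y(x)=x-\mu-k\tilde g(x)$, where $\tilde g$ is smooth with compact support. The agent's first-order condition gives
$$e=k[\zeta-\tilde g(x)-\gamma\tilde g'(x)].$$
Both $\gamma$ and $x-\eta$ tend to zero uniformly, so $L/k^2\to\mathbb E[(\zeta-\tilde g(\eta))^2]$. Letting $\tilde g$ approximate $g$ brings this arbitrarily close to $\mathbb E[v(\eta)]=\lim\Lambda/k^2$.

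Under (B) with $\mu_\infty>0$, use the rules of Section A.3. Their construction and loss bound do not rely on Proposition 1.

*Step 2: most slices are accurate.* For the lower bound it suffices to consider rules with $L\le2\Lambda$. Fix $\tau\in(0,1)$ and make the following choices.

- Under (B), let $[b,\bar b]=[\underline\eta,\bar\eta]$ and $Z=\operatorname{supp}G$.
- Under (N), fix $N>0$, and let $[b,\bar b]=[-(1-\tau)h,\,N+1]$ and $Z=[-N,N]$.

Under (B), $f(\eta\mid\zeta)$ is bounded below on $[b,\bar b]\times Z$. Under (N), it is eventually at least $\lambda^{(1-\tau)^2}/\sqrt{2\pi}$ there, while $L=O(\lambda h)$. In both cases,
$$\int_Z\int_b^{\bar b}e^2\,d\eta\,dG\to0.$$
By Markov's inequality there are sets $Z'\subseteq Z$, all of whose points give slices, such that
$$G(Z\setminus Z')\to0,\qquad\sup_{\zeta\in Z'}\int_b^{\bar b}e^2\,d\eta\to0.\tag{A.5}$$

*Step 3: the loss on a short interval.* Fix $J=[a,a+\ell]$ inside $(\underline\eta,\bar\eta)$ under (B), or inside $[-N,N]$ under (N). Take $\ell$ so small that $f(\eta\mid\zeta)\ge(1-\tau)f(a\mid\zeta)$ on $J\times Z$. Put $q=P((a-b)/\mu)$. By (2), $kq\to0$.

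If $\mu_\infty=0$, then $\gamma\to0$ uniformly on $Z$, and $q\to1$. Otherwise $\gamma/\mu\to1$ uniformly on $Z$. In either case, Lemma A.1 and (3) give
$$D\le(1+o(1))\,\ell/q.$$
This holds uniformly on $Z'$, because the lemma applies to every sequence of slices drawn from $Z'$.

Fix a Lipschitz $\chi:\mathbb R\to[0,1]$ supported in the interior of $J$, with $\int\chi>\ell/2$. Let $\bar e(\zeta)=\int\chi e\,d\eta$. For $\zeta_-<\zeta_+$ in $Z'$, apply Lemma A.2 with $\delta=q\Delta=kq(\zeta_+-\zeta_-)$, which tends to zero. Uniformly in the pair,
$$\bar e(\zeta_+)-\bar e(\zeta_-)\ge kq(\zeta_+-\zeta_-)\Big(2\int\chi-\ell-o(1)\Big).$$

Let $G_a$ be the law of $\zeta$ given $\eta=a$. It has bounded density $f(a\mid\zeta)/f(a)$ with respect to $G$. Put
$$v_Z(a)=\tfrac12\iint_{Z\times Z}(\zeta-\zeta')^2\,dG_a\,dG_a.$$
Then
$$\int_{Z'}\bar e^2\,dG_a\ge\tfrac12\iint_{Z'\times Z'}\big(\bar e(\zeta)-\bar e(\zeta')\big)^2dG_a\,dG_a\ge k^2q^2\Big[\Big(2\int\chi-\ell\Big)^2v_Z(a)-o(1)\Big].$$
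By Cauchy–Schwarz, $\int_Je^2\ge\bar e^2/\ell$. Letting $\int\chi$ approach $\ell$ yields
$$\liminf\frac{\mathbb E[e^2\mathbf 1\{\eta\in J\}]}{k^2q^2}\ge(1-\tau)\,\ell f(a)v_Z(a).\tag{A.6}$$

*Step 4: $\liminf L^*/\Lambda\ge1$.*

Under (N), (3) gives $k^2q^2\ge(1-\tau-o(1))^2\Lambda$. Sum (A.6) over a partition of $[-N,N]$ and let the mesh tend to zero. Then let $N\to\infty$ and $\tau\to0$.

Under (B), $v_Z=v$. The functions $(1+\mu)P((\eta-\underline\eta)/\mu)^2$ are uniformly bounded by (2). They converge on $(\underline\eta,\bar\eta]$ to a positive continuous function $H$. Hence $k^2q^2/\lambda\to H(a)$ and $\Lambda/\lambda\to\int fvH>0$. Sum (A.6) over a partition of a compact subinterval of $(\underline\eta,\bar\eta)$. Refine the partition, enlarge the subinterval, and let $\tau\to0$. This gives $\liminf L/\lambda\ge\int fvH$, which completes part 1.

*Step 5: part 2.* For $\lambda$ below some $\lambda_0>0$, the claim follows from part 1 and (A.4). For $\lambda\ge\lambda_0$, both expressions in part 2 lie between a positive constant and one, and $L^*\le1$. It remains to show that $L^*$ is bounded away from zero on this range.

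Suppose instead that $L\to0$ along a sequence with $\lambda\ge\lambda_0$. Fix a compact interval $[b,\bar b]$ in the support, with $J$ in its interior. Fix a compact $Z$ containing two sets of positive $G$-measure at a positive distance from each other. As in Step 2, (A.5) holds. Choose $\zeta_-<\zeta_+$ in $Z'$ with $\zeta_+-\zeta_-$ bounded away from zero, so that $k=O(\Delta)$.

Along a subsequence, each of $\gamma_\pm$ either tends to zero or has constant sign and stays away from zero. Apply Lemma A.1, changing signs if $\gamma_\pm<0$. With the lower bound on $P$, it gives
$$D_\pm=O\big(\sqrt{1+|\gamma_\pm|}\big).$$
Since $k^2\ge\lambda_0(1+\mu)$, we have $1+|\gamma_\pm|=O(k^2)$. Thus $D_-+D_+\le C\Delta$ for a constant $C$.

Fix a nonzero $\chi$ supported in the interior of $J$, and fix a small $\delta$. Passing to the limit in Lemma A.2 gives $0\ge2\delta\int\chi-C\delta^2/2$. This is false for small enough $\delta$. ∎

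### A.3. Proof of Proposition 2

Put $s=\sqrt\lambda$. Since $k/\mu\to0$, we have $\gamma/\mu\to1$ uniformly. In particular, $\gamma$ is eventually positive and bounded away from zero. Define
$$\pi(t)=\sqrt{1+\mu}\;P\big((t-\underline\eta)/\mu\big),\qquad\text{so that}\quad\Lambda=s^2\,\mathbb E\big[\pi(\eta)^2(\zeta-g(\eta))^2\big].$$
By (2), $|\pi(t)(\zeta-g(t))|\le A$ for a constant $A$. Concavity of $P$ gives $|\pi(t)-\pi(t')|^2\le2|t-t'|(1+\mu)/\mu$, so the functions $\pi$ are equicontinuous.

Fix $\varepsilon\in(0,1/2)$ and set $M=1+2A+4A^2/\varepsilon$. Choose a grid
$$\underline\eta=t_0<t_1<\dots<t_{n+1}=\bar\eta$$
whose first and last gaps equal $Ms$ and whose other gaps lie in $[\varepsilon s,2\varepsilon s]$. Let $\bar t_i=(t_i+t_{i+1})/2$, and define the box
$$\mathcal Y=\prod_{i=0}^n\big[\bar t_i-\varepsilon s/4,\ \bar t_i+\varepsilon s/4\big].$$
All estimates below are uniform in $i$, in $\zeta$, and in $(y_0,\dots,y_n)\in\mathcal Y$.

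*Step 1: actions.* Given a point of $\mathcal Y$, put $\mu_i=\mu+kg(t_i)$ and
$$x_0=t_1+Ms,\qquad x_i=t_i+\sqrt{(x_{i-1}-t_i)^2+2\mu_i(y_i-y_{i-1})}\quad(1\le i\le n).$$
Since $y_i-y_{i-1}\ge\varepsilon s/2$, the $x_i$ are strictly increasing. For $i\ge1$ we eventually have $x_i-t_i\ge\sqrt{\mu_i\varepsilon s}\ge2Ms$. Hence
$$x_i\ge t_{i+1}+Ms\qquad(0\le i\le n).\tag{A.7}$$

Call $(x_i,y_i)$ option $i$. By construction, type $(t_i,\mu_i)$ is indifferent between options $i-1$ and $i$. The slope between them is
$$p_i=\frac{y_i-y_{i-1}}{x_i-x_{i-1}}=\frac{(x_i+x_{i-1})/2-t_i}{\mu_i}.$$
A type strictly prefers option $i$ to option $i-1$ exactly when
$$\eta>c_i(\zeta):=t_i-kp_i(\zeta-g(t_i)).$$

*Step 2: slopes.* Let $d(t)=x_i-t>0$ for $t\in[t_i,t_{i+1})$. The function $\frac12d(t)^2+\int_{\underline\eta}^td$ is constant between grid points and jumps by $\mu_i(y_i-y_{i-1})$ at $t_i$. Thus, for $t\in[t_i,t_{i+1})$,
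$$\tfrac12d(t)^2+\int_{\underline\eta}^td=2M^2s^2+\sum_{j=1}^i\mu_j(y_j-y_{j-1}).$$
The right side differs from $\mu(t-\underline\eta)$ by at most $\mu\omega$, for some $\omega\to0$. The function $r(t)=\mu P((t-\underline\eta)/\mu)$ satisfies $\frac12r(t)^2+\int_{\underline\eta}^tr=\mu(t-\underline\eta)$ exactly.

Let $F(t)=\int_{\underline\eta}^t(d-r)$. Subtracting the two identities gives
$$\big|\tfrac12(d^2-r^2)+F\big|\le\mu\omega.$$
So $F$ is decreasing wherever $F>\mu\omega$, and increasing wherever $F<-\mu\omega$. As $F(\underline\eta)=0$, it follows that $|F|\le\mu\omega$. Therefore $|d-r|^2\le|d^2-r^2|\le4\mu\omega$.

Since $p_i=[d(t_i)+d(t_i-)]/(2\mu_i)$, we obtain
$$\sqrt{1+\mu}\;p_i=\pi(t_i)+o(1),\qquad c_i(\zeta)=t_i-s\pi(t_i)(\zeta-g(t_i))+o(s).\tag{A.8}$$
This gives the stated bound on slopes, and also $|c_i-t_i|\le Ms/2$. By equicontinuity,
$$c_{i+1}-c_i=t_{i+1}-t_i+o(s)\qquad(1\le i<n).$$
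Set $c_0=\underline\eta$ and $c_{n+1}=\bar\eta$. The cutoffs are then strictly increasing in $i$. Option $i$ is therefore the unique best option on the cell
$$C_i=\{c_i(\zeta)<\eta<c_{i+1}(\zeta)\}.$$

*Step 3: correct beliefs.* The map $T_i=\mathbb E[\eta\mid C_i]$, $0\le i\le n$, is continuous on $\mathcal Y$. On each cell, $\eta$ varies by $O(s)$, so $f(\eta\mid\zeta)$ is constant in $\eta$ up to a factor $1+o(1)$.

Consider a cell with $1\le i<n$. Its section at $\zeta$ has length $(1+o(1))(t_{i+1}-t_i)$ and midpoint
$$\bar t_i-s\pi(t_i)(\zeta-g(t_i))+o(s).$$
The law of $\zeta$ on the cell therefore has density $1+o(1)$ with respect to its law given $\eta=t_i$. The latter has mean $g(t_i)$, so $T_i=\bar t_i+o(s)$.

For an end cell, the section has length $s[M\pm\pi(\zeta-g)+o(1)]$, with $\pi$ and $g$ evaluated at the inner grid point. The mean distance of $\eta$ from the end of the support is, up to $o(s)$, the mean squared length divided by twice the mean length. This equals $s[M/2+\pi^2v/(2M)+o(1)]$. Hence
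$$|T_i-\bar t_i|\le sA^2/(2M)+o(s)\le\varepsilon s/8+o(s).$$

Eventually, then, $T$ maps $\mathcal Y$ into itself. By Brouwer's theorem there is a point with $y_i=\mathbb E[\eta\mid C_i]$ for all $i$. Fix it.

*Step 4: other actions.* Define $Y(x)=\underline\eta$ for $x<x_0$, and $Y(x)=y_i$ on $[x_i,x_{i+1})$, where $x_{n+1}=\infty$. On any step that starts above $\eta$, the agent's best action is the left endpoint. Every remaining action pays at most $\gamma Y(\eta)$. So it suffices to find an option that pays strictly more than $\gamma Y(\eta)$.

If $\eta<x_0$, option $0$ gains at least $\gamma Ms/4$ and costs at most $2M^2s^2$. It is eventually strictly better.

Otherwise $x_j\le\eta<x_{j+1}$ for some $j<n$, by (A.7). Also by (A.7), $x_j>c_{j+1}(\zeta)$. An agent with natural action $x_j$ and the same $\gamma$ would therefore strictly prefer option $j+1$ to option $j$:
$$\gamma y_{j+1}-\tfrac12(x_{j+1}-x_j)^2>\gamma y_j=\gamma Y(\eta).$$
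Our agent's cost of reaching $x_{j+1}$ is no higher. Thus every type in $C_i$ chooses $x_i$, and $Y$ is a fixed point.

*Step 5: the loss.* On cells with $1\le i<n$, (A.8) gives, eventually,
$$\big|y-\eta-s\pi(\eta)(\zeta-g(\eta))\big|\le2\varepsilon s.$$
The end cells have probability $O(s)$ and errors $O(s)$. Hence $\sqrt{L(Y)}\le\sqrt\Lambda+2\varepsilon s+o(s)$.

Since $\Lambda\asymp s^2$, letting $\varepsilon\to0$ slowly enough gives fixed points with $\limsup L(Y)/\Lambda\le1$. This is the bound used in Step 1 of Section A.2. The lower bound proved there then gives $L(Y)/L^*\to1$. ∎

### A.4. Proof of Proposition 3

Part 1 follows from Proposition 1 and $P(t)^2\sim2t$, with dominated convergence under (B).

For part 2, suppose $L^{\rm lin}\to0$. In (1), the minimizer must have $k\beta^2\to0$, hence $\beta\to1$, hence $k\to0$. Conversely, if $k\to0$, some $\beta\to1$ makes the first square vanish. Thus $L^{\rm lin}\to0$ exactly when $k\to0$, and in that case $L^{\rm lin}\sim(1-\rho^2)k^2$. So $L^{\rm lin}/L^*\to1$ if and only if $k\to0$ and $\Lambda/k^2\to1-\rho^2$.

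Under (B), $\mathbb E[v(\eta)]\le1-\rho^2$, with equality exactly when $g$ is affine. The second condition therefore holds exactly when $g$ is affine and $\mu\to0$. Under (N), it holds exactly when $\mu/h\to0$. In either case it implies $k^2=\lambda(1+\mu)\to0$.

For part 3, the minimizer in (1) has $k^2\beta^4\le1$. So $\beta\to0$ and $L^{\rm lin}\to1$. ∎

### A.5. Proof of Proposition 4

The convex function $U$ is finite almost everywhere, hence everywhere, and its gradient is $(x,y)$ almost surely. Comparing the chosen action with the action $0$ gives
$$\gamma Y(0)\le U=\gamma y+\tfrac12\eta^2-\tfrac12(x-\eta)^2.$$
Since $y\in L^2$, it follows that $x\in L^2$ and $U\in L^{3/2}$.

The function $(a,a')\mapsto\mathbb E[U(\eta+a,\gamma+a')]$ is therefore finite, smooth, and convex. By Gaussian integration by parts, its Hessian at the origin is
$$\begin{pmatrix}S&\beta\\ \beta&\mathbb E[y\zeta]/k\end{pmatrix},\qquad\beta=\mathbb E[y\eta].$$

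Because $x$ is nondecreasing in $\eta$, $S=0$ would make $U(\cdot,\gamma)$ affine for almost every $\gamma$. By continuity this would hold at $\gamma=0$, where $U=\eta^2/2$. So $S>0$, and positive semidefiniteness gives $\mathbb E[y\zeta]\ge k\beta^2/S$.

Finally, projecting $y-\eta$ on the orthonormal pair $\eta,\zeta$ gives
$$L(Y)\ge(1-\beta)^2+(k/S)^2\beta^4\ge L^{\rm lin}(k/S).\qquad∎$$
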